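# Beyond the Curvature Ceiling: SGD and Momentum on a Vocabulary under Cross-Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

When a vocabulary shares one learning rate, quadratic models predict that the most frequent token caps that rate. SGD then needs $\kappa$ steps and momentum needs $\sqrt\kappa$, where $\kappa$ is the frequency imbalance. We show that under cross-entropy the cap can be exceeded by a polynomial factor, provided the learning rate decays. For logistic regression with sparse inputs and rare classes, one exponential schedule trains every token in $\tilde O(\sqrt\kappa)$ steps with SGD and in $\tilde O(\kappa^{1/3})$ steps with Nesterov momentum, from a nearly optimal number of samples. For the softmax bigram model with Zipf conditionals, plain SGD learns every conditional distribution in total variation in $\tilde O(\sqrt\kappa)$ steps. Lower bounds for non-increasing schedules match these exponents. In particular, with exact gradients, momentum does not improve the softmax exponent.

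## 1 Introduction

On a quadratic loss, the largest curvature limits the learning rate and the smallest decides how long training takes. Everett and Paquette (2026) showed that a vocabulary trained with one learning rate has this structure, with token frequencies as curvatures. They call it the *spectral conflict*. In their least squares model, SGD needs order $\kappa$ steps however large the batch, and tuned momentum needs order $\sqrt\kappa$.

Language models, however, are trained with cross-entropy. Their convergence results for this loss concern one logistic class below its stability threshold, the *curvature ceiling*, and they study the softmax by experiment.

Cross-entropy has bounded gradients. A token above its ceiling therefore oscillates instead of blowing up, and it may recover as the learning rate decays. The difficulty is that the loss of a rare class is very asymmetric: one overshoot can push a logit so far down that it never returns. Under the softmax, the oscillations also reach every other token through the normalizer.

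We analyze this regime without linearizing, in a vocabulary of logistic regressions and in the softmax bigram model. Our contributions are:

- For logistic rows, a decaying learning rate gives plain SGD the $\sqrt\kappa$ rate. Nesterov momentum improves it to $\kappa^{1/3}$, and input sparsity alone costs only logarithms (Theorem 1).
- No non-increasing schedule, momentum parameter or batch size improves these exponents (Theorem 2).
- For the softmax, plain minibatch SGD attains the $\sqrt\kappa$ rate, although polynomially many tokens start above their ceilings (Theorem 3).
- With exact gradients and a non-increasing schedule, momentum cannot improve the softmax exponent (Theorem 4). The coupling of the rows thus changes what momentum can do.

## 2 Related Work

**Critical batch size.** McCandlish et al. (2018) define the critical batch size through the tradeoff between steps and samples. Lee et al. (2022), Morwani et al. (2026), Wang et al. (2026) and Everett and Paquette (2026) show that momentum enlarges it on quadratic losses. We take the gated inputs, the rare-class mixture and the stacked vocabulary from the last paper.

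**Frequency imbalance.** Kunstner et al. (2024) attribute the gap between Adam and SGD to rare classes, and Kunstner and Bach (2025) quantify it for a bigram model with squared loss. Benhaim et al. (2026) treat the cross-entropy bigram model, analyzing gradient descent at a polylogarithmic step size by comparison with gradient flow. Our step sizes are polynomial in the vocabulary size. Glentis et al. (2026) find experimentally that very large learning rates, with per-token and layer-wise clipping, close most of the gap to Adam. We use no clipping.

**Large steps.** Large steps accelerate logistic regression on separable data (Wu et al., 2024). With a small ridge penalty they give a $\sqrt\kappa$ rate (Wu et al., 2025), at a constant step that is locally stable at the minimizer. Wu et al. (2025) leave positive results for nonseparable data open; there, constant steps can produce cycles (Meng et al., 2024). Our data are nonseparable and our initial steps are far from locally stable. Altschuler and Parrilo (2025) accelerate general smooth convex problems with non-monotone schedules.

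**Decay and borrowed techniques.** Geometric decay is classical for sharp objectives (Goffin, 1977; Davis et al., 2019) and for least squares (Ge et al., 2019). Attia and Koren (2025) show that annealing protects against an overestimated step size, and our statement about input sparsity is in that spirit. Our energy is a variant of the usual one for accelerated methods (Nesterov, 1983; Beck and Teboulle, 2009). Its linear correction adapts the shifted comparator of Wu et al. (2024). At very large steps, softmax gradient descent becomes herding (Welling, 2009), which is the picture behind Theorem 4.

## 3 SGD with Momentum and a Decaying Learning Rate

**The algorithm.** Let $\beta\in[0,1)$ and $\varepsilon=1-\beta$. From $v_0=0$, iterate
$$\tilde\theta_k=\theta_k+\nu\beta v_k,\qquad v_{k+1}=\beta v_k-\varepsilon\eta_k g_k,\qquad \theta_{k+1}=\theta_k+v_{k+1}.\tag{1}$$
Here $g_k$ is the average gradient at $\tilde\theta_k$ over $B$ fresh independent samples. The choice $\nu=0$ is heavy ball, $\nu=1$ is Nesterov momentum, and $\beta=0$ is SGD. All parameters share $\beta$ and $\eta_k$. Our upper bounds use
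$$\eta_k=\eta_0(1-1/L)^k.\tag{2}$$

**Logistic vocabulary.** Each row $j\in\mathcal V$ has a parameter in $\mathbb R^d$, and a sample activates it with probability $\pi_j$. An active row receives a pair $(x,y)$ with $y\in\{0,1\}$ and $\Pr(y=1)=p_j\le\frac12$. An inactive row has zero gradient. The first coordinate of $x$ is $1$, so the bias is trained. Conditionally on activation, the loss is
$$F_j(\theta)=\mathbb E\big[\log(1+e^{\langle\theta,x\rangle})-y\langle\theta,x\rangle\big].$$
Embedding-like rows differ in $\pi_j$, and readout-like rows differ in $p_j$. Put
$$\lambda=\min_j\pi_jp_j,\qquad \kappa=\pi_{\max}/\lambda.$$
Every row starts with bias $-\log\kappa$ and all other coordinates zero.

**Assumption 1.** For some $K\ge1$, every row satisfies $\mathbb E\,e^{\langle a,x\rangle^2/K^2}\le2$ for all unit vectors $a$. It also has a minimizer $\theta_j^\star$ with
$$F_j(\theta)-F_j(\theta_j^\star)\ge\frac{p_j}{K}\min\big\{|\theta-\theta_j^\star|^2,\ |\theta-\theta_j^\star|\big\}.$$

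The Gaussian mixture of Everett and Paquette satisfies this with $K$ independent of $d$ and $p_j$ (Lemma B.4). The *Zipf readout* has $\pi_j=1$ and $p_j=1/(jH_V)$ for $j\le V$, where $H_V$ is the harmonic number. Its $\kappa$ equals their imbalance $p_{\max}/p_{\min}$ up to a logarithm.

**Softmax bigram model.** A sample is a context $i$, drawn with probability $\pi_i$, followed by a token $j\in\{1,\dots,V\}$ drawn from $p(\cdot\mid i)$. Each context has logits $z_i\in\mathbb R^V$, started at zero, and predicts $q(\cdot\mid i)=\operatorname{softmax}(z_i)$. The loss is $-\log q(j\mid i)$. We assume $p(j\mid i)\ge\rho/V$; Zipf conditionals have $\rho=1/H_V$. For this model we put $\kappa=V\pi_{\max}/\pi_{\min}$.

The notation $\tilde O$ hides powers of $K$ and of logarithms of the problem parameters. For the softmax it also hides powers of $1/\rho$ and of the inverse accuracy.

## 4 Main Results

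### 4.1 Two ways to survive a large learning rate

A heuristic count explains the exponents. A readout token of frequency $p$ is stable if $\varepsilon\eta_0p$ is small. Otherwise an overshoot throws its logit down by about $\eta_k$, and it climbs back at $\eta_kp$ per step. Recovery takes $1/p$ steps, so the token keeps up with the schedule if $pL$ is large.

Every token is stable or keeps up once $\varepsilon\eta_0\ll L$. Learning the rarest token requires $\eta_0L\gg\kappa$. Together these give $L\gg\sqrt{\varepsilon\kappa}$. The momentum memory $1/\varepsilon$ must also fit inside $L$, so the best choice is $\varepsilon=\kappa^{-1/3}$.

### 4.2 Logistic regression

**Theorem 1 (logistic vocabulary).** There are absolute constants $C_0,C_1$ such that the following holds under Assumption 1. Let $\delta\in(0,\frac12)$ and $\varepsilon\in[1/\kappa,1]$. Put $\Lambda=C_0K\log(|\mathcal V|d/(\lambda\delta))$ and $M=\Lambda^{C_1}$. Take an integer $L$ with
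$$M^5\Big(\frac1\varepsilon+\min\Big\{\sqrt{\varepsilon\kappa},\ \frac1{p_{\min}}\Big\}\Big)\le L\le e^\Lambda,$$
and let
$$\eta_0=\frac{M^4}{\lambda L},\qquad B\ge\frac{M^3\eta_0d}{\delta},\qquad T=\lceil2L\log(M\kappa)\rceil.$$
Run (1)–(2) with $\nu=1$. With probability at least $1-\delta$, every row satisfies
$$F_j(\theta_{j,T})-F_j(\theta_j^\star)\le\delta p_j.$$

Thus SGD needs $\tilde O(\min\{\sqrt\kappa,1/p_{\min}\})$ steps, and tuned momentum needs $\tilde O(\min\{\kappa^{1/3},1/p_{\min}\})$. The dimension and the accuracy enter these counts only through logarithms. With balanced labels, so does the imbalance of the $\pi_j$.

For the lower bound, take bias-only rows ($d=1$) with $\pi_{\max}=1$, and write $\ell=\log\kappa$. Call the vocabulary *spread* if two conditions hold:

- Among the rows with $\pi_j=1$, some $p_j$ is at least $1/\ell$, and every interval $[t,2t]\subset[p_{\min},1/\ell]$ contains some $p_j$.
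- Some row has $\pi_jp_j\le100/\kappa$ and $p_j\ge10/\kappa$.

The Zipf readout is spread for large $V$. A dyadic grid of frequencies, with two gated rows added, gives a spread vocabulary for every large $\kappa$ and every $p_{\min}\in[1/\kappa,\frac12]$.

**Theorem 2 (the logistic exponents are optimal).** There is an absolute $c>0$ such that the following holds for every spread vocabulary with $\kappa$ large enough. Take any $B$, any $\beta$, either $\nu$, and any non-increasing schedule $\eta_k\ge0$. If
$$T\le\frac c{\ell^2}\min\Big\{\frac1{p_{\min}},\ \max\{\kappa^{1/3},\sqrt{\varepsilon\kappa}\}\Big\},$$
then some row has $|\theta_{j,T}-\theta_j^\star|\ge1$ with probability at least $\frac12$.

Such a row has excess loss at least a constant times $p_j$. The schedule may depend on the vocabulary.

### 4.3 The softmax

Under the softmax, stability no longer protects a token. While frequent tokens hold all the predicted probability, the other logits rise unchecked, and they can overshoot too. We show that this does lasting damage only to a set of small total probability.

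**Theorem 3 (softmax).** There is an absolute $C_0$ such that the following holds. For $\delta\in(0,\frac14]$ put
$$\alpha=\frac{\delta\rho}{C_0\log(V/(\delta\rho\pi_{\min}))},\qquad \zeta=\alpha^{11},\qquad L=\big\lceil\zeta^{-4}\min\{\sqrt\kappa,V\}\big\rceil,$$
$$\eta_0=\frac V{\alpha^6\pi_{\min}L},\qquad B\ge\frac V{\zeta^5\pi_{\min}L},\qquad T=\lceil L\log(\kappa/\alpha^6)\rceil.$$
Run SGD with the schedule (2). With probability at least $1-\delta$, for every context $i$ and token $j$,
$$q_T(j\mid i)\le e^{6\delta}p(j\mid i),\qquad \mathrm{KL}\Big(p(\cdot\mid i)\,\Big\|\,(1-\delta)q_T(\cdot\mid i)+\frac\delta V\Big)\le8\delta.$$

The first inequality gives total variation at most $6\delta$ in every context. The number of steps is $\tilde O(\min\{\sqrt\kappa,V\})$.

**Theorem 4 (momentum does not improve the softmax exponent).** Fix $\delta\in(0,\frac14)$ and let $V$ be large enough in terms of $\delta$. Let every conditional distribution be a permutation of the Zipf law, and let $\pi$ be arbitrary. Run (1) with exact gradients, any $\beta$, either $\nu$, and any non-increasing schedule $\eta_k\ge0$. If $T\le\min\{\sqrt\kappa,V\}^{1-2\delta}$, then some context has total variation error at least $\delta/3$.

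## 5 Benefits of Momentum

The table lists step counts, up to the factors hidden in $\tilde O$.

| Model | SGD | Tuned momentum |
|---|---|---|
| Least squares, constant rate (Everett and Paquette, 2026) | $\kappa$ | $\kappa^{1/2}$ |
| Logistic, sparse inputs, balanced labels | $1$ | $1$ |
| Logistic, Zipf readout | $\kappa^{1/2}$ | $\kappa^{1/3}$ |
| Softmax, Zipf conditionals, $\kappa\le V^2$ | $\kappa^{1/2}$ | $\kappa^{1/2}$ |

**Sample cost.** At the smallest permitted batch, Theorem 1 uses $BT=\tilde O(d/(\delta\lambda))$ samples for every permitted $L$. This is nearly optimal for the Gaussian mixture. Only a fraction $\lambda$ of the samples carries information about the mean of the rarest class, and estimating a Gaussian mean to squared error $\delta$ takes order $d/\delta$ observations. Theorem 3 uses $\tilde O(V/\pi_{\min})$ samples, or $\tilde O(1)$ per parameter of the rarest context.

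**Critical batch size.** Fix the accuracy. On the Zipf readout, linear batch scaling extends, up to logarithms, to $B=d\kappa^{1/2}$ for SGD and to $B=d\kappa^{2/3}$ for momentum. The least squares values are $d$ and $d\kappa^{1/2}$. Decay alone therefore supplies as large a gain as momentum does in least squares. Momentum adds a factor $\kappa^{1/6}$ when the rows are uncoupled.

## 6 Discussion and Limitations

In these models the curvature of the most frequent token does not limit the peak learning rate. The binding constraint comes from tokens of frequency about $1/T$. They are frequent enough to overshoot and barely frequent enough to recover.

The results have the following limits.

- The $\kappa^{1/3}$ upper bound is proved for Nesterov momentum and not for heavy ball.
- The lower bounds do not cover warmup or a time-varying $\beta$, and Theorem 4 assumes exact gradients.
- Theorem 3 does not bound the unsmoothed cross-entropy, because a small mass of tokens may end with very low logits.
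- The hidden factors are large and unoptimized. The theorems identify exponents and do not give practical hyperparameters.
- Both models are convex. Jointly trained embeddings and readouts are not covered.

## 7 Conclusions and Future Work

Under cross-entropy, one decaying learning rate removes the polynomial cost of input sparsity and halves the exponent of class imbalance. Momentum lowers that exponent to one third for logistic rows, but gives no such gain for the softmax in the setting of Theorem 4. The main open question is whether warmup restores the gain under the softmax. Our obstruction starts at the first step, so it does not settle this.

---

# Appendix

## A How the proofs fit together

Appendix B proves Theorem 1 one row at a time. An energy stays below a shrinking barrier. While the row is unstable, a term linear in the bias cancels the energy that overshoots inject.

Appendix C proves Theorem 3. The quantities $p_je^{-z_j}$ are approximately moving averages of one common signal, the inverse normalizer. Conservation of $\sum_jz_j$ forces the averages of that signal to be nearly constant.

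Appendix D proves the two lower bounds. The only outside tools are standard inequalities, including those of Chernoff and Bernstein. Notation is local to each appendix.

## B The logistic vocabulary

Fix a row and drop its index. Write $a\lesssim b$ if $a\le\Lambda^Cb$ for an absolute $C$ independent of $C_0,C_1$. We choose $C_1$ so that $\sqrt M$ greatly exceeds every such factor below, and then take $C_0$ large.

Put $h_k=\varepsilon\pi\eta_k$ and $n=B\pi$, and divide $g_k$ by $\pi$. Then
$$v_{k+1}=\beta v_k-h_kg_k,\qquad g_k=\nabla F(\tilde\theta_k)+\xi_k,\qquad \mathbb E_k\xi_k=0,$$
where $\mathbb E_k$ conditions on the first $k$ batches. The parameters of Theorem 1 give
$$\varepsilon\ge\frac{M^5}L,\qquad h_0p\ge\frac{\varepsilon M^4}L,\qquad \frac{h_kd}n\le\frac{\varepsilon\delta}{M^3},\qquad h_0\le\frac{M^4\varepsilon\kappa}L\le\kappa.\tag{3}$$

Call the row *stable* if $h_0p\le1/M$, and *unstable* otherwise. An unstable row satisfies
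$$p\ge M^5/L,\qquad n\ge d/p.\tag{4}$$
For the first claim, either $L\ge M^5/p_{\min}$, or $L^2\ge M^{10}\varepsilon\kappa$ and then $h_0\le L/M^6$. The second follows from $n\ge M^3h_0d$.

Write $e_k=\theta_k-\theta^\star$ and $f_k=F(\theta_k)-F(\theta^\star)$. Since $F(\theta_0)\le1/\kappa+p\log\kappa\lesssim p$, we have $F(\theta^\star)\lesssim p$ and $f_0\lesssim p$. Assumption 1 then gives $|e_0|\lesssim1$.

### B.1 Three estimates

One scalar controls the gradient, the curvature and the noise. With $\sigma$ the logistic function, let
$$G(\theta)=p+\mathbb E\,\sigma(\langle\theta,x\rangle)\in[p,2],\qquad G_k=G(\tilde\theta_k).$$
The derivative of $F$ in the bias is $G-2p$.

**Lemma B.1 (self-bounding).** We have $G\le2p+F$ and $|\nabla F|+|\nabla G|+\|\nabla^2F\|\lesssim G$. Moreover $\mathbb E_k|\xi_k|^2\lesssim dG_k/n$, and
$$\log\mathbb E_ke^{\langle\xi_k,a\rangle}\lesssim G_k|a|^2/n\qquad\text{for }|a|\le n/\Lambda.\tag{5}$$
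There is an event $A_k$, of conditional probability at least $1-2de^{-\Lambda^2}$, on which $|\xi_k|^2\lesssim dG_k/n+d/n^2$.

*Proof.* The residual $r=\sigma(\langle\theta,x\rangle)-y$ is at most the loss in absolute value, which gives $G\le2p+F$.

Let $X$ be the component of $x$ in a unit direction, and let $w\in[0,1]$ be a random variable with $\mathbb Ew\le G$. Splitting at $|X|=\Lambda$ gives
$$\mathbb E\big[wX^2e^{|X|/\Lambda}\big]\le e\Lambda^2G+2\Lambda^2e^{-\Lambda^2/(2K^2)}\lesssim G,$$
because $G\ge1/\kappa$. Taking $w=|r|$ or $w=\sigma'(\langle\theta,x\rangle)$, with Cauchy–Schwarz for first moments, gives the derivative and variance bounds.

One sample contributes $rx/n$ to $g_k$ with probability $\pi$, and zero otherwise. Apply $e^t-1-t\le t^2e^{|t|}$ and the last display to each of the $B$ samples to get (5). Chernoff's bound in each coordinate, with $|a|=\min\{n/\Lambda,\sqrt{n/G_k}\}$, gives $A_k$. ∎

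Let $w_k=\beta v_k+\varepsilon e_k$, so that $w_{k+1}=w_k-h_kg_k$. Define the energy and its dissipation by
$$\mathcal E_k=|v_k|^2+\frac{|w_k|^2}M+2\Big(1+\frac1M\Big)h_kf_k,\qquad D_k=\varepsilon|v_k|^2+\frac{\varepsilon h_kf_k}M.$$
Initially $\mathcal E_0\lesssim\varepsilon^2/M+h_0p$. We omit the index $k$ when it is clear.

**Lemma B.2 (energy).** At every step,
$$\mathcal E_{k+1}\le\mathcal E_k-D_k+\Delta_k-2h\langle\xi,\beta v+w/M\rangle,\tag{6}$$
where $\Delta_k\lesssim h^2(|g|^2+|g|)$. If $h\|\nabla^2F\|\le\frac12$ between $\tilde\theta_k$ and $\theta_{k+1}$, then $\Delta_k\le4h^2|\xi|^2$. Also
$$D_k\gtrsim\min\Big\{\frac{\varepsilon\mathcal E_k}M,\ \frac{hp\,\mathcal E_k}\varepsilon,\ hp\sqrt{\frac{\mathcal E_k}M}\Big\}.\tag{7}$$

*Proof.* Let $\tilde f$ and $\nabla$ be the excess loss and the gradient at $\tilde\theta_k$. Since $w=\beta(\tilde\theta-\theta)+\varepsilon(\tilde\theta-\theta^\star)$, convexity gives
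$$\langle\nabla,\beta v\rangle\ge\tilde f-f_k,\qquad\langle\nabla,w\rangle\ge\tilde f-\beta f_k.$$
Expand $|\beta v-hg|^2$ and $|w-hg|^2$, and use $h_{k+1}\le h$ and $1-\beta^2\ge\varepsilon$. This gives (6) with
$$\Delta_k=(1+1/M)\big[h^2|g|^2+2h(f_{k+1}-\tilde f)\big].$$
The first bound on $\Delta_k$ holds because $\theta_{k+1}=\tilde\theta_k-hg$ and $|\nabla F|\lesssim1$. Under the curvature condition, the bracket is at most $h^2(\frac32|g|^2-2\langle\nabla,g\rangle)\le2h^2|\xi|^2$.

Assumption 1 gives $|e|^2\lesssim f/p+(f/p)^2$. Therefore
$$\mathcal E\lesssim|v|^2+hf+\frac{\varepsilon^2|e|^2}M\lesssim\frac{MD}\varepsilon+\frac{\varepsilon D}{hp}+\frac{MD^2}{h^2p^2},$$
which is (7). ∎

**Lemma B.3 (barrier).** On a time interval within $[0,T]$, let $\Phi_k\ge0$ be adapted. Let $b_k>0$ and $s_k\ge0$ be deterministic, with $b_k$ non-increasing. Suppose that $\Phi\le b/2$ initially, and that whenever $\Phi_k\le b_k$:

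(a) $\mathbb E_k\big[e^{\Lambda^2\Phi_{k+1}/b_{k+1}}\mathbf 1_{A_k}\big]\le\exp\big(\Lambda^2(\Phi_k-D_k/2+s_k)/b_{k+1}\big)$;

(b) $s_k+b_k-b_{k+1}$ is at most $b_k/8$, and is at most $D_k/2$ if $\Phi_k\ge b_k/4$.

Then $\Phi_k\le b_k$ throughout the interval, except with probability $e^{-\Lambda^2/4}$.

*Proof.* Put $Y_k=\Phi_k/b_k$. When $Y_k\le1$, condition (b) gives
$$(\Phi_k-D_k/2+s_k)/b_{k+1}\le\max\{Y_k,\tfrac12\}.$$
Let $I_k$ indicate that $Y_i\le1$ and $A_i$ hold at all earlier times of the interval. By (a), $\mathbb E[I_ke^{\Lambda^2Y_k}]$ grows by at most $e^{\Lambda^2/2}$ per step. Markov's inequality and a union bound give failure probability at most $(T+1)^2e^{-\Lambda^2/2}+2dTe^{-\Lambda^2}\le e^{-\Lambda^2/4}$. ∎

### B.2 Proof of Theorem 1

For a stable row put $k_0=0$. For an unstable row let $k_0$ be the first time with $h_{k_0}\le1/M$, so that $h_{k_0}\ge1/(2M)$. By (3), $k_0+L\le T$.

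*Step 1: an unstable row follows the schedule until $k_0$.* Let $w^{(1)}$ be the bias coordinate of $w$, and put
$$\Phi_k=\mathcal E_k+Mh_kw_k^{(1)}+M^3h_k^2,\qquad b_k=M^5h_k^2(1+p/\varepsilon).$$
The middle term of $\Phi_k$ is at most half the sum of the other two in absolute value. Since $h_0>1/M$, we have $\Phi_0\lesssim M^3h_0^2$, and hence $\Phi_0\le b_0/2$.

The bias coordinate obeys $w^{(1)}_{k+1}=w^{(1)}_k-h(G_k-2p+\xi^{(1)})$. Together with (6), this gives
$$\Phi_{k+1}\le\Phi_k-D_k+\frac{\Phi_k}L+2Mh^2p-\frac M2h^2G_k+\Delta_k+\langle\xi,a_k\rangle.$$
Here $a_k$ is known at time $k$ and satisfies $|a_k|\lesssim h\sqrt{\Phi_k}$.

Suppose $\Phi_k\le b_k$. On $A_k$, (4) gives $|\xi|\lesssim G_k$, so $\Delta_k\lesssim h^2G_k$. Also $\Lambda^2|a_k|/b_{k+1}\lesssim M^{-5/2}$ and $n\ge1$. So (5) applies, and in the units of $\Phi$ the last term contributes $\lesssim h^2G_k$ to the exponent in (a). The term $-Mh^2G_k/2$ absorbs both contributions. Hence (a) holds with $s_k=b_k/L+2Mh^2p$.

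By (3) and (4),
$$s_k+b_k-b_{k+1}\le5M^{-4}\min\{p,\varepsilon\}\,b_k.$$
If $\Phi_k\ge b_k/4$, then $\mathcal E_k\ge b_k/8$. Since $h>1/M$ and $p/\sqrt{1+p/\varepsilon}\ge\min\{p,\varepsilon\}/\sqrt2$, (7) gives $D_k\gtrsim M^{-3}\min\{p,\varepsilon\}b_k$. This proves (b). Outside the failure event of Lemma B.3,
$$\mathcal E_{k_0}\le2M^5h_{k_0}^2(1+p/\varepsilon).$$

*Step 2: every row converges after $k_0$.* Put $\bar b=2\mathcal E_0$ for a stable row, and $\bar b=4M^5h_{k_0}^2(1+p/\varepsilon)$ for an unstable one. We apply Lemma B.3 on $[k_0,T]$ with $\Phi=\mathcal E$ and $b_k=b_k'+b_k''$, where
$$b_k'=\bar b\,(1-\Lambda^2/L)^{\min\{k-k_0,L\}},\qquad b_k''=\frac\delta M\Big(\frac{\varepsilon^2}M+h_kp\Big).$$

Suppose $\mathcal E_k\le b_k$. Lemma B.1 and convexity give $G_k\lesssim p+f_k+G_k|v|$. For a stable row, $b_k\lesssim1/M$, so $|v|\lesssim M^{-1/2}$ and the last term can be absorbed. For an unstable row, use $hG_k|v|\le|v|^2+(hG_k)^2$ and $hG_k\le2/M$. In both cases,
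$$hG_k\lesssim hp+hf_k+|v|^2,\qquad hG_k\lesssim1/M.\tag{8}$$

Put $\chi=hd/n\le\varepsilon\delta/M^3$. On $A_k$, (8) gives
$$h^2|\xi|^2\lesssim\chi hG_k+\chi^2\lesssim\min\{b_k/M^2,\ M^{-4}\}.$$
The step therefore has length $h|g|\lesssim1/M$. Since $|\nabla\log G|\lesssim1$, the curvature condition of Lemma B.2 holds, and $\Delta_k\le4h^2|\xi|^2$ on $A_k$.

To check (a), separate the two noise terms of (6) by Cauchy–Schwarz. The quadratic term has exponent at most $1$ on $A_k$, so $e^t\le1+2t$ bounds it through $\mathbb E_k|\xi|^2$. The linear term has coefficient $\lesssim h/\sqrt{b_k}\le n/M^2$, so (5) applies. In the units of $\Phi$, the two contribute
$$\lesssim\chi hG_k\lesssim\frac{\varepsilon\delta hp}{M^3}+\frac{D_k}{M^2}.$$
Thus (a) holds with $s_k\lesssim\varepsilon\delta hp/M^3$.

For (b), note that $s_k+b''_k-b''_{k+1}\lesssim\varepsilon\delta hp/M^3$ and $b_k'-b'_{k+1}\le\Lambda^2b_k'/L$. Their sum is below $b_k/8$. Now let $\mathcal E_k\ge b_k/4$. Inserting $b_k''/4$ into (7) gives $D_k\gtrsim\varepsilon\delta hp/M^2$, which dominates the first quantity.

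The second quantity vanishes for $k\ge k_0+L$. Before that time $h_k\ge h_{k_0}/4$. Inserting $b_k'/4$ into (7), it suffices to check
$$\min\Big\{\frac\varepsilon M,\ \frac{h_{k_0}p}\varepsilon,\ \frac{h_{k_0}p}{\sqrt{M\bar b}}\Big\}\gtrsim\frac ML.$$
For an unstable row, the minimum is $\gtrsim M^{-3}\min\{p,\varepsilon\}\ge M^2/L$. For a stable row, the third entry is $\gtrsim\min\{h_0p/\varepsilon,\sqrt{h_0p/M}\}$, so (3) makes every entry $\gtrsim M^4/L$. This proves (b).

*Step 3: the final loss.* We have $b_T'\le\bar be^{-\Lambda^2}\le b_T''$, so $\mathcal E_T\le2b_T''$. If $h_Tp\ge\varepsilon^2/M$, this gives $f_T\le2\delta p/M$.

Otherwise, $\varepsilon^2|e_T|^2\le2M\mathcal E_T$ gives $|e_T|^2\le8\delta/M$. Since $G(\theta^\star)=2p$, the Hessian is $\lesssim p$ between $\theta^\star$ and $\theta_T$. Hence $f_T\lesssim\delta p/M$.

In both cases $f_T\le\delta p$. The total failure probability over all rows is at most $2|\mathcal V|e^{-\Lambda^2/4}\le\delta$. ∎

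### B.3 The Gaussian mixture

**Lemma B.4.** Let $x=(1,y\mu+z)$, where $z$ is a standard Gaussian vector independent of $y$, and $|\mu|\le r$. Then Assumption 1 holds with $K$ depending only on $r$. It also holds for $x=1$.

*Proof.* The tail condition is immediate. By Bayes' rule, $\theta^\star=(\log\frac p{1-p}-\frac{|\mu|^2}2,\ \mu)$.

Let $|\theta-\theta^\star|\le1$, and let $\theta'$ be the non-bias part of $\theta$. For a unit vector $a$, put $X=\langle a,(1,z)\rangle$. Keeping only the class $y=0$ and using $\sigma'(t)\ge e^{-|t|}/4$,
$$a^\top\nabla^2F(\theta)a\ge\frac p8e^{-1-r^2/2}\,\mathbb E\big[X^2e^{-|\langle\theta',z\rangle|}\big].$$
Since $\mathbb EX^2=1$, Cauchy–Schwarz bounds the expectation below by $1/\mathbb E[X^2e^{|\langle\theta',z\rangle|}]$. This is at least a constant depending only on $r$. So $F$ grows quadratically on the unit ball around $\theta^\star$, and convexity gives linear growth outside it. Omitting $z$ gives the bias-only case. ∎

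## C The softmax

Fix a context of probability $\pi$. Write $p_j=p(j\mid i)$ and $p_*=\rho/V$. We measure time by the remaining step size
$$R_k=\pi\eta_kL,\qquad R_k-R_{k+1}=R_k/L.$$
It satisfies $V/\alpha^6\le R_0\le\kappa/\alpha^6$ and $R_T\le1$. All numerical comparisons below hold once $C_0$ is large.

Let $b_j(k)$ be $\eta_k/B$ times the number of samples $(i,j)$ in batch $k$. Put $a_k=\sum_jb_j(k)$ and $x_j(k)=a_kq_j(k)$. The update is
$$z_j(k+1)=z_j(k)+b_j(k)-x_j(k),$$
so $\sum_jz_j$ is conserved.

If $\kappa<V^2$, call $j$ *rare* when $p_j\le2/\sqrt\kappa$. At least $V/2$ tokens are then rare. If $\kappa\ge V^2$, call no token rare. In either case, every token that is not rare has $p_j\ge2/(\zeta L)$.

### C.1 Noise and overshoots

With probability at least $1-\delta$, in every context, for all tokens $j$, all $s\le t\le T$ and all $k<T$,
$$\Big|\sum_{s\le k<t}b_j(k)-p_j(R_s-R_t)\Big|\le\zeta p_jR_s,\qquad a_k\le\frac{2R_k}L,\qquad b_j(k)\le\zeta^3\ \text{ for rare }j.\tag{9}$$

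Indeed, Bernstein's inequality bounds the failure probability of each instance of the first claim by $2e^{-\zeta^2p_j\pi LB/3}$. Chernoff's bound gives $e^{-B\pi/3}$ for the second. In the third, the mean is at most $2\zeta^4/\alpha^6$ and each sample contributes at most $\zeta^4$. Every instance therefore fails with probability at most $2e^{-c/\zeta}$, and there are $O(VT^2/\pi_{\min})$ instances. From now on we assume (9), and the argument is deterministic.

Define the *overshoot* $\omega_j(k)=x_j(k)-\log(1+x_j(k))\ge0$. Call a rare token *bad* if $\sum_{k<T}\omega_j(k)/R_k>\zeta p_j$. Let $\mathcal G$ be the set of all other tokens, which we call *good*. Put $\Omega_j(s)=\sum_{s\le k<T}\omega_j(k)$ for bad $j$, and $\Omega_j(s)=0$ for good $j$.

**Lemma C.1 (few tokens are damaged).** The bad tokens have total probability at most $\zeta$, and $\sum_j\Omega_j(s)\le\zeta^2R_s$. In particular, there are at most $\zeta V/\rho\le V/4$ bad tokens.

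The reason is that an overshoot lowers the partition function of the rare tokens, which can rise only slowly.

*Proof.* Assume that rare tokens exist, and let $Z_k=\sum_{j\text{ rare}}e^{z_j(k)}$. Since $e^{z_j}/Z_k\ge q_j$,
$$\log Z_{k+1}-\log Z_k\le\zeta^3-\sum_{j\text{ rare}}q_j(1-e^{-x_j}).$$
Also $\omega_j\le x_j(1-e^{-x_j})$ and $x_j\le2R_kq_j/L$. Summing over time,
$$\sum_{k<T}\sum_{j\text{ rare}}\frac{\omega_j(k)}{R_k}\le\frac2L\big(T\zeta^3+\log Z_0-\log Z_T\big).$$
The rare logits lose at most $\sum_ka_k\le2R_0$ in total. Jensen's inequality therefore gives $\log Z_T\ge\log Z_0-4R_0/V$. The right side above is then at most $2T\zeta^3/L+8\zeta^4/\alpha^6\le\zeta^2$. The claims follow from the definition of a bad token and the monotonicity of $R_k$. ∎

### C.2 Every token averages one signal

Put
$$u_j(k)=Sp_je^{-z_j(k)},\qquad c_k=S\Big/\sum_je^{z_j(k)}.$$
We choose the constant $S>0$ so that $\max_{k\le T}c_ke^{-p_*R_k/5}=1$, and let $\tau$ attain the maximum. Then $q_j=p_jc/u_j$, and $\sum_j\log u_j$ is conserved. The prediction is correct when all the $u_j$ are equal. Write $\Gamma(s,t)=\sum_{s\le k<t}a_kc_k$.

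**Lemma C.2 (averaging).** Let $s\le t$, $\Delta=R_s-R_t$ and $E_j^\pm=e^{-(1\mp3\zeta)p_j\Delta}$. Then
$$u_j(t)\le e^{3\zeta p_jR_t+\Omega_j(s)}\big[E_j^+u_j(s)+3e^{p_*R_t/4}\big].\tag{10}$$
For $r>0$ put $D(k)=\Gamma(k,t)-r(R_k-R_t)$. If $D\le J$ on $[s,t]$, then
$$u_j(t)\le e^{3\zeta p_jR_t+\Omega_j(s)}\Big[E_j^+u_j(s)+(1-E_j^+)\frac r{1-3\zeta}+p_jJ\Big].\tag{11}$$
If $D\ge-J$ on $[s,t]$, then
$$u_j(t)\ge e^{-3\zeta p_jR_t}\Big[E_j^-\big(u_j(s)+p_jD(s)\big)+(1-E_j^-)\Big(\frac r{1+3\zeta}-p_jJ\Big)\Big].\tag{12}$$

*Proof.* We have $u_j(k+1)=u_j(k)e^{x_j-b_j}$ and $x_ju_j=p_ja_kc_k$. Hence
$$u_j(k+1)=\big(u_j(k)+p_ja_kc_k\big)e^{\omega_j-b_j}.$$
For a lower bound, drop $\omega_j$. For an upper bound, the overshoots from time $k\ge s$ onward sum to at most $\zeta p_jR_k$ for a good rare token, and to at most $\Omega_j(s)$ for a bad one.

A token that is not rare has $x_j\le a_k\le\zeta p_jR_k$. For it, the inequality $e^x\le1+xe^x$ gives
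$$u_j(k+1)\le\big(u_j(k)+p_ja_kc_ke^{\zeta p_jR_k}\big)e^{-b_j}.$$

Iterate these relations and use (9). Spread the mass $a_kc_k$ uniformly over $(R_{k+1},R_k]$, and call the resulting density $\gamma$. Since $1/L\le\zeta$, the value $u_j(t)$ lies between the two expressions
$$e^{\pm3\zeta p_jR_t}\Big[E_j^\pm u_j(s)+p_j\int_{R_t}^{R_s}\gamma(y)e^{-(1\mp3\zeta)p_j(y-R_t)}dy\Big],$$
with the upper one multiplied by $e^{\Omega_j(s)}$. The bound $\gamma(y)\le2e^{p_*y/4}$ gives (10).

Interpolate $D$ linearly as a function $\bar D$ of $y$. For $m>0$, integration by parts gives
$$\int_{R_t}^{R_s}\gamma(y)e^{-m(y-R_t)}dy=\frac rm(1-e^{-m\Delta})+e^{-m\Delta}D(s)+m\int_{R_t}^{R_s}\bar D(y)e^{-m(y-R_t)}dy.$$
This proves (11) and (12). ∎

Let $r_*$ be the geometric mean of $u_j(T)$ over $\mathcal G$. Let $t_1$ and $t_2$ be the first times at which $R_k\le V/\alpha^6$ and $R_k\le V/\alpha^3$, respectively. At these times $R_k$ is at least half the stated value. Write
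$$P_r(s)=\sum_j\big(\log(r/u_j(s))\big)_+.$$

**Lemma C.3 (the level).**

(i) For all $s$, $\ \sum_{j\in\mathcal G}\log(u_j(s)/r_*)\ge-2\zeta R_s$.

(ii) For $s\ge t_1$ and $r\ge r_*e^{\delta-3\zeta}$, $\ P_r(s)\ge\delta V/2$.

(iii) For good $j$ and $R_t\le R_{t_1}/4$, $\ e^{-(1-3\zeta)p_j(R_{t_1}-R_t)}u_j(t_1)\le\zeta r_*$.

*Proof.* Conservation gives
$$\sum_{j\in\mathcal G}\log\frac{u_j(s)}{r_*}=\sum_{j\text{ bad}}\log\frac{u_j(T)}{u_j(s)}.$$
By (9), each term on the right is at least $-2p_jR_s$. This proves (i).

By (10), each such term is at most $3\zeta p_jR_s+\Omega_j(s)+\log(1+4/u_j(s))$. Use $\log(1+4/u)\le\log(1+4/r)+(\log(r/u))_+$ and Lemma C.1. For every $r>0$ we obtain
$$P_r(s)\ge|\mathcal G|\log\frac r{r_*}-4\zeta^2R_s-\frac{\zeta V}\rho\log\Big(1+\frac4r\Big).\tag{13}$$

Take $s=\tau$ and $r=p_*c_\tau=p_*e^{p_*R_\tau/5}$. The left side vanishes, because $q_j\le1$. Since $|\mathcal G|p_*/5\ge4\zeta^2$, it follows that $r_*\ge p_*^2/5$. Inserting this into (13), with $|\mathcal G|\ge3V/4$, proves (ii).

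Finally, $u_j(0)\le Vc_0\le Ve^{p_*R_0/5}$. For good $j$, (10) then gives $u_j(t_1)\le(V+3)e^{p_jR_{t_1}/2}$. The quantity in (iii) is therefore at most $(V+3)e^{-p_*R_{t_1}/8}\le\zeta p_*^2/5$. ∎

### C.3 Two barriers

The signal $c_k$ may fluctuate by exponentially large factors. The next two lemmas show that its averages stay close to $r_*$. In each proof, an interval that violates the claim by the largest amount contradicts conservation.

**Lemma C.4 (upper barrier).** Let $r=r_*e^\delta$. For $t_1\le s\le t\le T$,
$$\Gamma(s,t)\le r(R_s-R_t)+\alpha^4rR_s.$$
Consequently, for good $j$ and $R_s\le R_{t_1}/4$,
$$u_j(s)\le r_*\exp(2\delta+2\alpha^4p_jR_s).\tag{14}$$

*Proof.* Suppose the first claim fails. Choose $(s,t)$ to maximize the left side minus the right side. Comparison with the pairs $(k,t)$ and $(s,k)$ gives
$$\Gamma(k,s)\le r(1+\alpha^4)(R_k-R_s)\quad(t_1\le k\le s),$$
$$\Gamma(k,t)\ge r(R_k-R_t)\quad(s\le k\le t).$$
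Put $r'=r/(1+3\zeta)$. The second inequality, the violation and (12) give, for every $j$,
$$u_j(t)\ge e^{-3\zeta p_jR_s}\big[E_j^-\big(u_j(s)+\alpha^4rp_jR_s\big)+(1-E_j^-)r'\big].\tag{15}$$

If $\alpha^4p_*R_s\ge1$, the bracket is at least $r'$. Then $P_{r'}(t)\le3\zeta R_s\le3\alpha^5V$, which contradicts Lemma C.3(ii).

So $\alpha^4p_*R_s<1$, and in particular $R_s\le R_{t_1}/4$. The first inequality, (11) and Lemma C.3(iii) give
$$u_j(s)\le r'\exp(2\alpha^4+3\zeta p_jR_s)\qquad(j\in\mathcal G).\tag{16}$$
By concavity of the logarithm, (15) implies
$$\log\frac{u_j(t)}{u_j(s)}\ge-3\zeta p_jR_s+(1-E_j^-)\log\frac{r'}{u_j(s)}+X_j,$$
where $X_j=E_j^-\log\big(1+\alpha^4rp_jR_s/u_j(s)\big)\ge0$. For bad tokens with $u_j(s)>r'$, use the lower bound $-2p_jR_s$ instead.

Put $m=\min\{\Delta,V\}$. Then $1-E_j^-\ge\rho m/(2V)$ and $\sum_j(1-E_j^-)\le2m$. Sum over all tokens, using conservation, (16) and Lemma C.3(ii):
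$$0\ge-8\zeta R_s-4\alpha^4m+\frac{\rho\delta m}4+\sum_{j\in\mathcal G}X_j\ge-8\zeta R_s+\alpha m+\sum_{j\in\mathcal G}X_j.$$

If $\Delta\ge V$, this is impossible because $\zeta R_s\le\alpha^5V$. If $\Delta<V$, consider the good tokens with $p_j\le2/V$, of which there are at least $V/4$. Each has $E_j^-\ge e^{-3}$ and $u_j(s)\le2r$, so $X_j\ge e^{-3}\alpha^4p_*R_s/4$. Their sum is at least $\rho\alpha^4R_s/(16e^3)>8\zeta R_s$, again a contradiction.

For (14), apply (11) on $[t_1,s]$ with rate $r(1+\alpha^4)$ and $J=\alpha^4rR_s$, and use Lemma C.3(iii). ∎

**Lemma C.5 (lower barrier).** Let $l=r_*e^{-\delta}$. For $t_2\le s\le t\le T$,
$$\Gamma(s,t)\ge l(R_s-R_t)-\alpha lR_s.$$

*Proof.* Suppose not, and choose $(s,t)$ with the largest violation. Since $\Gamma\ge0$, we have $\Delta>\alpha R_s$. As before,
$$\Gamma(k,s)\ge l(1-\alpha)(R_k-R_s)\quad(t_2\le k\le s),$$
$$\Gamma(k,t)\le l(R_k-R_t)\quad(s\le k\le t).$$
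Put $l'=l/(1-3\zeta)$. The second inequality and (11) give, for every $j$,
$$u_j(t)\le e^{3\zeta p_jR_s+\Omega_j(s)}\big[E_j^+u_j(s)+(1-E_j^+)l'\big].\tag{17}$$

Suppose $R_s\ge R_{t_2}/2$. For good $j$, (14) gives
$$E_j^+u_j(s)\le r_*\exp(2\delta-\alpha p_*R_s/4)\le\zeta l.$$
Hence $\sum_{j\in\mathcal G}\log(u_j(t)/r_*)\le-|\mathcal G|(\delta-5\zeta)+3\zeta R_s$. This contradicts Lemma C.3(i), because $\zeta R_s\le\alpha^8V$.

So $R_s<R_{t_2}/2$. Put $y_j=\log(u_j(s)/l')$. Apply (12) on $[t_2,s]$, where $E_j^-\le\zeta$. This gives
$$y_j\ge-2\alpha-3\zeta p_jR_s\qquad\text{for all }j.$$
By (14), $y_j\le1+2\alpha^4p_jR_s$ for good $j$. Lemma C.3(i) therefore gives
$$\sum_{j:\,y_j\ge0}\min\{y_j,1\}\ge|\mathcal G|(\delta-4\zeta)-2\zeta R_s-2\alpha^4R_s\ge\frac{\delta V}2.$$

By (17),
$$\log\frac{u_j(t)}{u_j(s)}\le3\zeta p_jR_s+\Omega_j(s)+\log\big[E_j^++(1-E_j^+)e^{-y_j}\big].$$
If $y_j<0$, the last term is at most $3\zeta p_jR_s+3\alpha(1-E_j^+)$. If $y_j\ge0$, it is at most $-(1-E_j^+)\min\{y_j,1\}/2$.

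With $m=\min\{\Delta,V\}$, we have $1-E_j^+\ge\rho m/(4V)$ and $\sum_j(1-E_j^+)\le m$. Summing over all tokens,
$$0\le7\zeta R_s+3\alpha m-\frac{\rho\delta m}{16}\le7\zeta R_s-\alpha m.$$
But $m\ge\min\{\alpha R_s,V\}\ge\alpha^3R_s$, so the right side is negative. ∎

### C.4 Proof of Theorem 3

By Lemma C.5, we may apply (12) on $[t_2,T]$ with rate $l(1-\alpha)$ and $J=\alpha lR_T$. Since $R_T\le1$ and $E_j^-\le\zeta$, this gives $u_j(T)\ge r_*e^{-2\delta}$ for every token. By (14), $u_j(T)\le r_*e^{3\delta}$ for good tokens.

Now
$$\frac{q_j}{p_j}=\frac{1/u_j}{\sum_{j'}p_{j'}/u_{j'}}.$$
The good tokens have total probability at least $1-\zeta$. So at time $T$, $q_j\le e^{6\delta}p_j$ for all $j$, and $q_j\ge e^{-5\delta}p_j$ for good $j$.

In the smoothed divergence, good tokens contribute at most $5\delta-\log(1-\delta)\le7\delta$. Bad tokens contribute at most $\zeta\log(V/\delta)\le\delta$. ∎

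## D Lower bounds

Both proofs show that a small total step leaves rare tokens unlearned, while a large one causes an error that cannot be repaired. Put $h_k=\varepsilon\eta_k$ and $\phi(m)=\sum_{0\le i<m}\beta^i$. Unrolling (1),
$$\theta_k=\theta_0-\sum_{s<k}h_s\phi(k-s)\,g_s.$$
Write $A_k=\sum_{s<k}h_s\phi(k-s)$ for the total weight.

### D.1 Proof of Theorem 2

The weights $W_k=h_k\phi(T-k)$ are non-increasing; put $W_1=0$ if $T=1$. Let $\hat p_k$ be the fraction of batch $k$ that is active and positive for the row under consideration.

*Step 1: the rare row forces a large step and a large batch.* Take the row with $\pi p\le100/\kappa$ and $p\ge10/\kappa$. It has $\theta^\star\ge\theta_0+2$ and
$$\theta_T-\theta_0\le\sum_kW_k\hat p_k.$$
This sum has mean at most $100A_T/\kappa$, and is nonzero with probability at most $100BT/\kappa$. So the row fails with probability at least $\frac12$, unless both $A_T$ and $BT$ exceed $\kappa/200$. Assume that they do.

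We have $A_T\le h_0T\min\{T,1/\varepsilon\}$. The hypothesis on $T$ gives $T^2\min\{T,1/\varepsilon\}\le c^2\kappa/\ell^4$. Hence
$$\min\{h_0,B,\kappa\}\ge\frac{T\ell^4}{200c^2}.$$
For small $c$, every row with $\pi=1$ and $p\ge1/(400\ell T)$ therefore has $p\min\{h_0,B,\kappa\}\ge1000\ell$. By Chebyshev's inequality, with probability at least $0.9$ such a row satisfies
$$\hat p_0-\sigma(\theta_0)\ge p/2.\tag{18}$$

Let $\bar p\ge1/\ell$ be the largest class probability among the rows with $\pi=1$.

*Step 2: the case $TW_1\le W_0\bar p/4$.* On the event (18), the row with probability $\bar p$ has
$$\theta_T\ge-\ell+W_0\bar p/2-TW_1\ge-\ell+h_0\bar p/4\ge1.$$
Its minimizer is at most $0$, so it fails.

*Step 3: the case $TW_1>W_0\bar p/4$.* Now $A_T\le W_0+TW_1\le5\ell TW_1$. Since the vocabulary is spread and $T\le c/(\ell^2p_{\min})$, it has a row with $\pi=1$ and
$$\frac1{400\ell T}\le p\le\frac1{200\ell T}.$$
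On the event (18), $\tilde\theta_1\ge\theta_1\ge0$, so $\sigma(\tilde\theta_1)\ge\frac12$. By Markov's inequality, $\sum_kW_k\hat p_k\le10pA_T\le W_1/4$ with probability at least $0.9$. On both events,
$$\theta_T\le\theta_0+W_1/4-W_1/2\le\theta_0\le\theta^\star-2.\qquad∎$$

### D.2 Proof of Theorem 4

In the context under consideration, order the tokens so that $p_j=1/(jH_V)$. Since $\min\{\sqrt\kappa,V\}\ge\sqrt V$, the hypothesis gives $T\le V^{1-2\delta}$ and $T^2\le\kappa V^{-2\delta}$.

*Case 1: $\pi_{\min}A_T\le V^{1-\delta}$.* In the rarest context, $\sum_j|z_j(T)|\le2V^{1-\delta}$. So at most $2V^{1-\delta}$ tokens have $|z_j|>1$. Let $U$ consist of the remaining tokens of rank at most $V^{1-\delta/2}$. Then $q(U)\le2e^2V^{-\delta/2}$, while $p(U)\ge\delta/2-o(1)$. The total variation error is at least $\delta/3$.

*Case 2: $\pi_{\min}A_T>V^{1-\delta}$.* Then $\pi_{\max}A_T>\kappa V^{-\delta}\ge T^2V^\delta$. Both $h_s$ and $\beta^s$ are non-increasing, so for $1\le k\le T$,
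$$A_k\ge\phi(\lceil k/2\rceil)\sum_{s\le\lfloor k/2\rfloor}h_s\ge\Big(\frac k{2T}\Big)^2\phi(T)\sum_{s<T}h_s\ge\Big(\frac k{2T}\Big)^2A_T.$$

Consider the most frequent context. At step $k$, both the iterate and the point where the gradient is evaluated are nonnegative combinations of the vectors $p-q(s)$, $s<k$. Here $q(s)$ is the prediction used in gradient $s$. For either point the total weight $A$ is at least $k^2V^\delta/4$.

We claim that at either point $q_j\le V^{-4}$ for all $j>k$, and argue by induction on $k\ge1$. The prediction $q(0)$ is uniform, so it shifts all logits equally. Up to this shift, the induction hypothesis gives
$$A(p_j-V^{-4})\le z_j\le Ap_j\qquad(j\ge k).$$
Hence the logit of token $k$ exceeds that of every token $j>k$ by at least
$$A\Big(\frac1{k(k+1)H_V}-V^{-4}\Big)\ge\frac{V^\delta}{16H_V}\ge4\log V.$$
This proves the claim.

At time $T$, the tokens of rank above $T$ therefore receive total probability at most $V^{-3}$. Their true probability is $1-H_T/H_V\ge2\delta-o(1)$. The total variation error is again at least $\delta/3$. ∎
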